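# Which Sets Are Sets of Indexable Arms?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which topological spaces occur as sets of indexable restless bandit arms. Fix the rewards and the possible transitions of an arm, and let the transition probabilities vary. We prove that the indexable kernels can then form any semialgebraic set, up to homeomorphism. This holds for the average reward and for every discount factor above 1/2, and the threshold cannot be lowered. In particular, some indexable arms have an empirical estimate that is never indexable, and deciding whether a confidence ball contains an indexable arm is ∃ℝ-complete.

The picture is much simpler when all parameters vary. Among indexable arms with $S$ states, those with distinct indices are dense and form exactly $S!$ contractible components. Finally, if all transition probabilities of an indexable arm are positive, the probability that its empirical estimate is indexable stays bounded away from zero for large samples.

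## 1 Introduction

A restless bandit is a collection of two-action Markov decision processes (MDPs), called arms, that compete for a limited number of activations. Whittle's policy [1] assigns an index to every state of every arm and activates the arms of largest index. It is only defined for arms that have a monotonicity property called indexability.

A model-based learner works with an estimate of the arm, so it matters what the set of indexable arms looks like. Charles-Rebuffé, Gast and Gaujal [2, Section 3] proved two facts about this set, in the setting where the estimate has the same rewards and the same support as the true arm. The set need not be open, and every arm with distinct indices is an interior point. The first fact motivated their algorithm EWISC, which accepts non-indexable inputs.

These facts leave the shape of the set undetermined. Can an indexable arm be isolated? Can the set be disconnected, or have holes? Can the estimate of an indexable arm remain non-indexable forever? We show that in this setting the only restriction on the topology of the set is that it is semialgebraic. We then show how much structure returns when the rewards or the support are no longer restricted.

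**Related work.** Most work on indexability gives sufficient conditions or tests; see the survey [3]. Niño-Mora [4] introduced conditions based on marginal work, a quantity that we use throughout. Akbarzadeh and Mahajan [5] showed that a discount factor below 1/2 suffices. Gast, Gaujal and Khun [6] test a given arm in subcubic time, and our Lemma 1 reformulates their characterization. To our knowledge, the two facts from [2] are the strongest earlier results on the topology of the indexable set.

Universality theorems go back to Mnëv [7] for point configurations. Later examples include Nash equilibria [8] and the art gallery problem [9]. As in those works, we break polynomials into elementary operations. Reachability in parametric Markov models is ∃ℝ-complete [10], and products are encoded there by successive random transitions. In those models, however, one parameter may label several rows of the kernel. Our rows vary independently, so every relation between them must be enforced by indexability. The gadget that does this is modelled on the four-state example of [2, Section 3].

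**Contributions.** Our main result is that every semialgebraic set is homeomorphic to the set of indexable kernels for some rewards and some support (Theorem 2). The homeomorphism simply reads some of the transition probabilities. We deduce that an estimate can be non-indexable at all times (Corollary 1), and that deciding whether a nearby indexable arm exists is ∃ℝ-complete (Corollary 2).

Our second contribution is a greedy rule for breaking ties between indices without losing indexability. We use it to describe the indexable set when all parameters vary (Theorem 7), and to show that the obstruction of Corollary 1 does not occur for positive kernels (Theorem 8).

**Roadmap.** Section 2 gives the definitions. Section 3 treats universality and its consequences. Section 4 treats free rewards and positive kernels. The two longest proofs are in the appendices.

## 2 Definition of indexable arms

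### 2.1 Arms and activation advantage

An arm $\mathcal M=(P,r)$ has states $\mathcal S=\{1,\dots,S\}$, a passive action $0$ and an active action $1$. Action $a$ in state $s$ earns $r^a_s$, and the next state is drawn from the row $P^a_s$. A policy $\pi\subseteq\mathcal S$ is identified with its set of active states.

We fix $\beta\in(0,1]$. If $\beta<1$, it is a discount factor, and $\beta=1$ stands for the average reward. A kernel $P$ is *admissible* if $\beta<1$ or if $P$ is unichain, meaning that every policy has a single recurrent class. All arms below have admissible kernels. A kernel is *positive* if all entries of $P^0$ and $P^1$ are positive.

Given an activation penalty $\lambda$, the bias $b^\pi(\lambda)$ of a policy and the optimal bias $b^*(\lambda)$ solve, for some scalar $g$,

$$g+b_s=r^a_s-\lambda a+\beta P^a_s\cdot b\quad\text{with } a=\mathbf 1_{s\in\pi},\tag{1}$$

$$g+b_s=\max_{a}\{r^a_s-\lambda a+\beta P^a_s\cdot b\},\tag{2}$$

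respectively. Both are unique up to an additive constant [6, 11]. With the normalization $b_1=0$, Equation (1) is an invertible linear system, so $b^\pi$ is smooth in $(P,r,\lambda)$. The activation advantage is

$$\alpha^\pi_s(\lambda)=r^1_s-r^0_s-\lambda+\beta(P^1_s-P^0_s)\cdot b^\pi(\lambda),$$

and $\alpha^*_s$ is defined in the same way from $b^*$. A policy is *Bellman optimal* (BO) at $\lambda$ if it attains the maximum in (2). We use three standard facts, for which see [6, Section 3].

- **(F1)** A policy $\pi$ is BO at $\lambda$ iff $\alpha^\pi(\lambda)$ is nonnegative on $\pi$ and nonpositive outside $\pi$. In that case $b^\pi(\lambda)=b^*(\lambda)$ and $\alpha^\pi(\lambda)=\alpha^*(\lambda)$.
- **(F2)** If $\alpha^\pi_s(\lambda)=0$, switching the action of $\pi$ in $s$ leaves $\alpha^\pi(\lambda)$ unchanged.
- **(F3)** Each $\alpha^*_s$ is continuous and piecewise affine, with finitely many pieces and slope $-1$ for large $|\lambda|$.

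### 2.2 Whittle indices and marginal work

As in [2, 6], an arm is *indexable* if, whenever $\lambda<\lambda'$, every BO policy at $\lambda$ contains every BO policy at $\lambda'$. Call a state $s$ *regular* if $\alpha^*_s$ has exactly one zero. By (F3), an arm is indexable iff all its states are regular. The zero of $\alpha_s^*$ is then the Whittle index $\lambda_s$.

The function $\alpha^\pi_s$ is affine. We write its slope as $-w^\pi_s$ and call $w^\pi_s$ the *marginal work*. It equals the advantage $\alpha_s^\pi(0)$ of the arm with rewards $r^a_s=a$, so it depends only on $P$. We have $w^\emptyset_s=w^{\mathcal S}_s=1$.

Put $\pi_i=\{i+1,\dots,S\}$ for $0\le i\le S$. A vector $\nu\in\mathbb R^S$ is *consistent* with $\mathcal M$ if $\alpha^{\pi_i}_i(\nu_i)=0$ for all $i\geq 1$. Its *gaps* are $d_i=\nu_{i+1}-\nu_i$, and we define

$$\Gamma_{s,j}(P,d)=\sum_{\min(s,j)\le i<\max(s,j)}d_i\,w^{\pi_i}_s .$$

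**Lemma 1.**

(i) *Given $(P,r^0,\nu)$, exactly one $r^1$ makes $\nu$ consistent. It depends continuously on $(P,r^0,\nu)$.*

(ii) *For $\nu_1\le\dots\le\nu_S$, the following are equivalent:*

- (a) *$\mathcal M$ is indexable with indices $\nu$;*
- (b) *$\operatorname{sign}\alpha^*_s(\nu_j)=\operatorname{sign}(\nu_s-\nu_j)$ for all $s,j$;*
- (c) *$\nu$ is consistent, and $\Gamma_{s,j}(P,d)>0$ whenever $\nu_s\ne\nu_j$.*

*Proof.* (i) The quantity $\alpha^{\pi_i}_i(\nu_i)$ is $r^1_i$ plus a continuous function of $P,r^0,\nu_i,r^1_{i+1},\dots,r^1_S$. Solve the equations from $i=S$ down to $i=1$.

(ii) For consistent $\nu$, let $\varphi=\alpha^{\pi_i}$ on $[\nu_i,\nu_{i+1}]$, where $\nu_0=-\infty$ and $\nu_{S+1}=+\infty$. By (F2), $\varphi$ is well defined and continuous. Since $\varphi_s(\nu_s)=0$, the value $\varphi_s(\nu_j)$ is $\Gamma_{s,j}$ for $j<s$ and $-\Gamma_{s,j}$ for $j>s$.

Clearly (a) implies (b). Under (b), $\pi_j$ is BO at $\nu_j$, so $\alpha^{\pi_j}(\nu_j)=\alpha^*(\nu_j)$, and (c) follows. Under (c), $\varphi_s(\lambda)$ has the sign of $\nu_s-\lambda$ at every $\lambda=\nu_j$. Its two unbounded pieces have slope $-1$, so it has this sign everywhere. Then (F1) gives $\varphi=\alpha^*$, hence (a). ∎

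### 2.3 Templates and the learning model

A *template* $\mathcal T=(G,r)$ consists of rewards $r$ and nonempty sets $G^a_s\subseteq\mathcal S$ of allowed successors. Let $K(\mathcal T)$ be the set of kernels whose rows $P^a_s$ are supported in $G^a_s$. It is a product of simplices. Let

$$I(\mathcal T)=\{P\in K(\mathcal T):\ P\text{ is admissible and }(P,r)\text{ is indexable}\}.$$

By Lemma 1(ii)(b), indexability is expressed by an existential formula of polynomial size. Its unknowns are $\nu$ and one solution of (2) for each $\lambda=\nu_j$. Admissibility depends only on the support. Hence $I(\mathcal T)$ is semialgebraic, by the Tarski–Seidenberg theorem.

We use the learning model of [2]. The rewards are known, and the learner follows one trajectory with uniformly random actions. The estimate $\hat P_t$ consists of the empirical transition frequencies up to time $t$. It is defined once every state-action pair has been tried. Distances are measured by $\|P-P'\|=\max_{s,a}\|P^a_s-P'^a_s\|_1$.

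## 3 Universality of indexability

### 3.1 Every semialgebraic set occurs

**Theorem 2.** *Let $\beta\in(1/2,1]$, and let $X\subseteq(0,1)^n$ be semialgebraic. There is a template $\mathcal T=(G,r)$ with $n$ marked transitions such that:*

1. *every kernel in $K(\mathcal T)$ is unichain and communicating;*
2. *every kernel in $I(\mathcal T)$ has support exactly $G$;*
3. *reading the probabilities of the marked transitions is a homeomorphism from $I(\mathcal T)$ onto $X$.*

*If $X$ is defined over $\mathbb Q$, the rewards are rational.*

The set $X$ need not be open, closed or locally closed. Since $\mathbb R$ is semialgebraically homeomorphic to $(0,1)$, a space is homeomorphic to some $I(\mathcal T)$ if and only if it is homeomorphic to a semialgebraic set.

**Remark 1.** For $\beta<1/2$, the discounted number of activations lies in $[0,1/(1-\beta)]$, so $w^\pi_s\ge1-\beta/(1-\beta)>0$. Every arm is then indexable [5, Proposition 2], and $I(\mathcal T)=K(\mathcal T)$ is convex.

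The proof uses two lemmas. A *coin* is a row with two allowed successors, and its *tilt* is the number $\xi\in[-1,1]$ for which their probabilities are $(1\pm\xi)/2$. A *system* is a finite list of constraints on variables $\xi_1,\dots,\xi_m\in[-1,1]$, of the following kinds:

- **(C1)** $\xi_i=c$, for a constant $c\in(-1,1)$;
- **(C2)** $\xi_l=\frac{1+\xi_i}2\,\xi_j+\frac{1-\xi_i}2\,\xi_k$;
- **(C3)** $\xi_j\le\xi_k$;
- **(C4)** either $\xi_i>\xi_j$, or $\xi_i=\xi_j\le\xi_k$.

**Lemma 3.** *For every semialgebraic $Y\subseteq(-1,1)^n$, there is a system whose solution set is the graph of a continuous map $Y\to(-1,1)^{m-n}$. Its constants are rational if $Y$ is defined over $\mathbb Q$.*

*Proof.* Start from $\xi_1,\dots,\xi_n$ and add variables that are uniquely determined by earlier ones. Constants come from (C1), and equalities from two uses of (C3). Four operations are available:

- *Average:* use (C2) with $\xi_i=0$.
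- *Negation:* require the average of the old and the new variable to be $0$.
- *Product:* use (C2) with $\xi_k=-\xi_j$, which gives $\xi_l=\xi_i\xi_j$.
- *Absolute value:* require $\eta\ge0$ and $\eta\cdot\eta=\xi\cdot\xi$.

They are continuous and preserve both $[-1,1]$ and $(-1,1)$. They produce $\xi^+=(\xi+|\xi|)/2$. They also produce any polynomial up to a positive factor: scale its coefficients into $(-1,1)$, form its terms, pad with zeros, and average along a complete binary tree.

Write $Y\subseteq\mathbb R^n$ as a conjunction of clauses

$$\textstyle\bigvee_i(f_i>0)\ \vee\ \bigvee_j(\tilde f_j\le0),$$

with suitably scaled polynomials. For each clause, compute a positive multiple $F$ of $\sum_i f_i^+$, and $H=\frac12\prod_j\tilde f_j^+$. Both are nonnegative, and the clause holds iff $F>0$ or $H=0$. This is (C4) applied to $(F,0,-H)$. ∎

**Lemma 4.** *Let $\beta\in(1/2,1]$. For every system there is a template with the following properties.*

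1. *Each row is deterministic or a coin, and all kernels are unichain and communicating.*
2. *Each coin is labelled by a variable, and each variable labels a coin.*
3. *A kernel is indexable iff coins with the same label have the same tilt and these tilts solve the system.*

*If the constants are rational, so are the rewards, and for fixed $\beta$ the template is computable in polynomial time.*

*Sketch of the proof.* The arm is layered, so its advantages can be computed by backward induction. The values of the states in the three lowest layers encode the tilts. They encode different quantities on two intervals of penalties. This lets us read the tilt of a coin on one interval and use the same coin as a multiplier on the other.

Above these layers we place comparators. A comparator for $y\le z$ has an advantage that is decreasing when $y\le z$, and that changes sign three times when $y>z$, however small the violation. Indexability therefore enforces exact inequalities. The full proof is in Appendix A.

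*Proof of Theorem 2.* Apply Lemma 3 to $Y=2X-\mathbf 1$, and Lemma 4 to the resulting system. For each $i\le n$, mark the transition of probability $(1+\xi_i)/2$ in one coin labelled $\xi_i$. The marked probabilities of the indexable kernels range over exactly $X$, and they determine the kernel continuously. All tilts of an indexable kernel lie in $(-1,1)$, so its support is $G$. ∎

### 3.2 Consequences for model-based learning

**Corollary 1.** *For every $\beta\in(1/2,1]$, there is an indexable, unichain and communicating arm $(P,r)$ with rational rewards such that $(P',r)$ is non-indexable for every kernel $P'\neq P$ whose support is contained in that of $P$. Moreover, $(\hat P_t,r)$ is non-indexable at every time $t$ at which it is defined.*

*Proof.* Apply Lemma 4 to the system expressing $\xi\ge0$ and $\xi\cdot\xi=1/2$. There is exactly one indexable kernel $P$. It has support $G$ and an irrational entry. The estimate $\hat P_t$ is rational and belongs to $K(\mathcal T)$. ∎

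On this arm, the learning algorithm of [2] needs its extension to non-indexable inputs at every call.

One could instead try to replace the estimate by a nearby indexable arm. The next result shows that this is hard. Recall that ∃ℝ is the class of problems that reduce in polynomial time to the existential theory of the reals. It contains NP.

**Corollary 2.** *Fix rational numbers $\beta\in(1/2,1]$ and $\varepsilon>0$. Given a rational arm $(\bar P,r)$, promised to be unichain, it is ∃ℝ-complete to decide whether some $P$ with the same support and $\|P-\bar P\|\le\varepsilon$ makes $(P,r)$ indexable.*

*Proof.* Membership follows from the formula of Section 2.3. For hardness, we use that it is ∃ℝ-complete to decide whether equations of the forms $z_i=1$, $z_i+z_j=z_k$ and $z_iz_j=1$ have a common solution in $[1/2,2]^n$ [9, Theorem 7].

Put $\delta=\min(\varepsilon,1)/4$ and $\xi_i=\delta z_i$. The conditions become

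$$\tfrac\delta2\le\xi_i\le2\delta,\qquad \xi_i=\delta,\qquad \tfrac{\xi_i+\xi_j}2=\tfrac{\xi_k+0}2,\qquad \xi_i\xi_j=\delta^2 .$$

Each is expressed by a bounded number of constraints (C1)–(C3). In any solution, all variables, including the auxiliary ones, have absolute value at most $2\delta$. Apply Lemma 4, and let $\bar P$ be the kernel in which all coins are fair. Since $\|P-\bar P\|$ is the largest absolute tilt of $P$, every indexable kernel has the support of $\bar P$ and lies within $\varepsilon$ of it. Such a kernel exists iff the equations have a solution. ∎

**Remark 2.** Definitions of indexability differ on whether an advantage may touch zero without changing sign. Neither corollary depends on this convention, apart from the membership claim, because neither construction uses (C4). Every non-indexable kernel of these templates has an advantage that passes from strictly negative to strictly positive (Lemma 10(i)).

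## 4 Free rewards and positive kernels

By [2], an arm such as that of Corollary 1 must have tied indices. We now show that ties can always be broken when there are enough parameters to move.

### 4.1 Breaking ties

**Lemma 5.**

(i) *For $s\in\pi$, the numbers $w^\pi_s$ and $w^{\pi\setminus\{s\}}_s$ have the same sign.*

(ii) *Let $P$ be positive, and let $\emptyset\ne B\subseteq\pi$ satisfy $w^\pi_u>0$ for all $u\in B$. Then there is $s\in B$ such that $w^{\pi\setminus\{s\}}_u>0$ for all $u\in B$.*

*Proof.* Suppose first that $P$ is positive. Let $m^\pi$ be the stationary distribution of $\pi$ if $\beta=1$, and its discounted occupation measure from a uniform initial state otherwise. All its entries are positive. Let $\Phi(\pi)=\sum_{s\in\pi}m^\pi_s$. The standard performance difference identity, for the rewards $r^a_s=a$, reads

$$\Phi(\pi')-\Phi(\pi)=\sum_s m^{\pi'}_s\,(\mathbf 1_{s\in\pi'}-\mathbf 1_{s\in\pi})\,w^\pi_s.\tag{3}$$

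So both numbers in (i) have the sign of $\Phi(\pi)-\Phi(\pi\setminus\{s\})$. For general $P$, approximation by positive kernels shows that their product is nonnegative. By (F2), one vanishes iff the other does. This proves (i).

For (ii), choose $s\in B$ that maximizes $\Phi(\pi\setminus\{s\})$. The case $u=s$ follows from (i). Suppose that $w^{\pi\setminus\{s\}}_u\le0$ for another $u\in B$, and put $\rho=\pi\setminus\{s,u\}$. By (3) and the choice of $s$,

$$\Phi(\rho)\ge\Phi(\rho\cup\{u\})\ge\Phi(\rho\cup\{s\}).$$

Hence $w^\rho_u\le0$ and $w^\rho_s\le0$, and (3) gives $\Phi(\pi)\le\Phi(\rho)$. But $w^\pi_s>0$ and $w^\pi_u>0$, so (3) also gives $\Phi(\rho)<\Phi(\pi)$, a contradiction. ∎

A *block* of an indexable arm is a maximal set of states with the same index. When the states are sorted by index, a block is an interval $B=\{k,\dots,l\}$. We write $d_B=(d_k,\dots,d_{l-1})$ for the gaps inside it.

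**Lemma 6.** *Let $(P,r)$ be indexable, with $P$ positive and index vector $\bar\nu$. The states can be numbered so that $\bar\nu$ is nondecreasing, $w^{\pi_i}_i>0$ for all $i$, and the following holds.*

*There are a neighborhood $N$ of $(P,\bar\nu)$ and, for each block $B$ of size at least two, a nonempty open cone $C_B\subseteq(0,\infty)^{|B|-1}$. If $(P',\nu)\in N$, if $\nu$ is consistent with $(P',r')$, and if $d_B\in C_B\cup\{0\}$ for each such block, then $(P',r')$ is indexable with indices $\nu$.*

*Proof.* Let $B$ be a block of index $\mu$. The policy $\pi=\{s:\bar\nu_s\ge\mu\}$ is BO just to the left of $\mu$. For $u\in B$, the function $\alpha^*_u$ is positive there and vanishes at $\mu$, so $w^\pi_u>0$.

Apply Lemma 5(ii) repeatedly, each time removing the chosen state from both $\pi$ and $B$. Number the states of the block in their order of removal. Then

$$w^{\pi_i}_s>0\qquad\text{for all } i\le s \text{ in the block}.$$

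Take $d_i=\delta^i$ inside the block, with $\delta>0$ small. For $j<s$ in the block, every term of $\Gamma_{s,j}$ is positive. For $j>s$ in the block, the leading term $\delta^sw^{\pi_s}_s$ is positive. So all these sums are positive. By continuity and homogeneity in $d$, they remain positive for $d_B$ in an open cone $C_B$ and $P'$ near $P$.

If $s$ and $j$ lie in different blocks, then $\Gamma_{s,j}>0$ at $(P,\bar\nu)$ by Lemma 1. This inequality, and the order between blocks, persist on a neighborhood. Lemma 1(ii) concludes the proof. ∎

### 4.2 The space of all arms

**Theorem 7.** *Fix $S$ and $\beta\in(0,1]$. In the space of all arms $(P,r)$, the indexable arms with distinct indices form an open set that is dense in the set of indexable arms. This open set has exactly $S!$ connected components, one for each order of the indices. Each component is contractible.*

Openness is the result of [2], extended to perturbations of the rewards and the support.

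*Proof.* Let $\Omega$ be the set of indexable arms with $\lambda_1<\dots<\lambda_S$. On $\Omega$ we have $w^{\pi_i}_i>0$, because $\Gamma_{i,i+1}>0$ for $i<S$ and $w^\emptyset_S=1$. Near an arm of $\Omega$ there is therefore a unique consistent vector,

$$\nu_i=\alpha^{\pi_i}_i(0)/w^{\pi_i}_i,\tag{4}$$

and it is continuous in the arm. By Lemma 1, $\Omega$ is open, and $(P,r)\mapsto(r^0,\lambda_1,P,d)$ is a homeomorphism from $\Omega$ onto $\mathbb R^{S+1}\times W$, where

$$W=\{(P,d):\ P\text{ admissible},\ d\in(0,\infty)^{S-1},\ \Gamma_{s,j}(P,d)>0\text{ for all }s\ne j\}.$$

Appendix B shows that $W$ is nonempty and contractible. The $S!$ orders thus give disjoint, open, contractible sets, which are the components.

For density, take an indexable arm. Move $P$ slightly to make it positive, keep $r^0$ and the index vector fixed, and adjust $r^1$ by Lemma 1(i). The strict inequalities in Lemma 1(ii)(c) persist, so the new arm is indexable. Apply Lemma 6 to it, choose small gaps $d_B\in C_B$, and adjust $r^1$ again. The result is an arbitrarily close indexable arm with distinct indices. ∎

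### 4.3 Known rewards and positive kernels

**Theorem 8.** *Let $\beta\in(0,1]$, and let $(P,r)$ be indexable with $P$ positive. Then $P$ lies in the closure of the interior of $\{P':(P',r)\text{ is indexable}\}$, and*

$$\liminf_{t\to\infty}\ \mathbb P\big((\hat P_t,r)\text{ is indexable}\big)>0 .$$

*Proof.* Number the states as in Lemma 6. For $P'$ near $P$, Equation (4) defines a vector $\nu(P')$ consistent with $(P',r)$. It is smooth in $P'$, and $\nu_i(P)=\lambda_i$. Since $\pi_i$ is BO at $\lambda_i$ for the kernel $P$, we have $b^{\pi_i}(\lambda_i)=b^*(\lambda_i)$.

Call a block of index $\mu$ *flat* if $b^*(\mu)$ is a constant vector. For $i$ in such a block, this vector solves (1) for $\pi_i$ at $\mu$ whatever the kernel, and gives the same advantages. Hence $\nu_i(P')=\mu$, and the gaps inside a flat block remain zero.

Let $J$ be the union of the other blocks. For $i\in J$, choose a vector $e^i$ with zero sum and $e^i\cdot b^*(\lambda_i)\ne0$. Let $\partial_i$ denote the derivative at $P$ when the row $P^1_i$ moves in direction $e^i$. For $j\ge i$, the bias of $\pi_j$ does not depend on this row. Differentiating $\alpha_j^{\pi_j}(\nu_j)=0$ gives

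$$\partial_i\nu_j=0\quad(j>i),\qquad \partial_i\nu_i=\frac{\beta\,e^i\cdot b^*(\lambda_i)}{w^{\pi_i}_i}\ne0 .$$

This matrix is triangular and invertible, so $(\nu_i)_{i\in J}$ has a surjective differential at $P$. The same is true of the map $\Psi$ that lists the gaps inside the non-flat blocks. Moreover $\Psi(P)=0$.

If there are no such gaps, Lemma 6 shows that all kernels near $P$ are indexable, and we are done since $\hat P_t\to P$. Otherwise, let $C$ be the product of the corresponding cones $C_B$. By Lemma 6, every $P'$ near $P$ with $\Psi(P')\in C$ is indexable. These kernels form an open set, which accumulates at $P$ because $\Psi$ is a submersion there.

Finally, the chain of state-action pairs has a positive transition matrix. By the central limit theorem for transition frequencies [12], $\sqrt t(\hat P_t-P)$ converges in law to a centered Gaussian with independent rows. The covariance of row $(s,a)$ is a positive multiple of the multinomial covariance of $P^a_s$, so it is nondegenerate on zero-sum vectors. By the delta method, $\sqrt t\,\Psi(\hat P_t)$ converges to a nondegenerate Gaussian vector $Z$. Since $C$ is a nonempty open cone, the lower limit in the statement is at least $\mathbb P(Z\in C)>0$. ∎

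## 5 Conclusion

With known rewards and a prescribed support, indexability can express any semialgebraic condition on the transition probabilities. A learner in this setting cannot wait for its estimate to become indexable. Unless P = ∃ℝ, it also cannot decide in polynomial time whether a nearby indexable model exists. When all parameters vary, every indexable arm is a limit of interior points, and arms with the same strict order of indices form a contractible set.

Three questions remain open. We do not know which sets occur at $\beta=1/2$. We do not know the global topology when the rewards are fixed and all transitions are allowed, since Theorem 8 is local. Nor do we know the complexity of deciding whether a given kernel is an interior point of $I(\mathcal T)$.

## Appendix A. Proof of Lemma 4: encoding a system in an arm

### A.1 Layered arms

The states are arranged in layers $0,\dots,D$. Layer $0$ is a single state $o$, and layer $D$ is a single state called the top. All transitions from layer $\ell\ge1$ go to layer $\ell-1$. Both actions in $o$ earn $0$ and lead to the top. Every trajectory visits $o$, so every kernel is unichain.

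Put $h_\ell=1+\beta+\dots+\beta^{\ell-1}$, with $h_0=0$. Define $U_o=0$ and, layer by layer,

$$U_s(\lambda)=\max_a\{r^a_s-\lambda a+\beta P^a_s\cdot U(\lambda)\}.$$

Since $h_\ell=1+\beta h_{\ell-1}$, Equation (2) is solved by

$$g=\frac{(-\lambda)^++\beta U_{\rm top}}{h_{D+1}},\qquad b_s=U_s-h_\ell\, g\quad\text{for $s$ in layer $\ell$}.$$

All successors of a state lie in one layer, so

$$\alpha^*_s(\lambda)=r^1_s-r^0_s-\lambda+\beta(P^1_s-P^0_s)\cdot U(\lambda).$$

The regularity of a state therefore does not depend on the layers above it.

A *relay* is a state whose two actions lead deterministically to the same successor. Its advantage is $r^1_s-r^0_s-\lambda$, so it is regular. A *corridor* is a path of relays.

### A.2 Layers 1 to 3: arithmetic

Layer 1 has a relay $[c]$ to $o$, with both rewards equal to $c$, for $c=\pm1$ and for each constant $c$ of the system. In layers $\ell=2,3$, the passive reward is $0$ and the active reward is $\theta_\ell$, where $\theta_2=0$ and $\theta_3=-10$.

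Let $E_1=(-\lambda)^+$ and $E_\ell=(\theta_\ell-\lambda)^++\beta E_{\ell-1}$ for $\ell=2,3$. The *signal* $\sigma_s(\lambda)$ of a state in layer $\ell\in\{1,2,3\}$ is defined by

$$U_s=E_\ell+\beta^{\ell-1}\sigma_s .$$

In particular, $\sigma_{[c]}=c$.

**Lemma 9.** *Whatever the transitions, every state $s$ in layer $\ell\in\{2,3\}$ is regular and satisfies $|\sigma_s|\le1$. Moreover, $\sigma_s=P^1_s\cdot\sigma$ for $\lambda\le\theta_\ell-2$, and $\sigma_s=P^0_s\cdot\sigma$ for $\lambda\ge\theta_\ell+2$.*

*Proof.* We have

$$\beta^{\ell-1}\sigma_s=\max\{\theta_\ell-\lambda+\beta^{\ell-1}P^1_s\cdot\sigma,\ \beta^{\ell-1}P^0_s\cdot\sigma\}-\max\{\theta_\ell-\lambda,0\}.$$

So $\sigma_s$ lies between $P^0_s\cdot\sigma$ and $P^1_s\cdot\sigma$. The bound follows by induction, and so do the two formulas.

The advantage is $\theta_\ell-\lambda+\beta^{\ell-1}(P^1_s-P^0_s)\cdot\sigma$, so its zeros lie in $[\theta_\ell-2,\theta_\ell+2]$. The signals of layer $\ell-1$ are constant on this interval. The advantage therefore has slope $-1$ there, and exactly one zero. ∎

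Call $[-7,-3]$ the *low window* and $[3,7]$ the *high window*. By Lemma 9, layer 3 uses its passive rows on both windows. Layer 2 uses its active rows on the low window and its passive rows on the high window. All signals are constant on each window.

We now create the states of layers 2 and 3. In each coin, the successor named first has probability $(1+\text{tilt})/2$.

- For each $[c]$, layer 2 has a relay $[c]'$ to $[c]$.
- For each variable, layer 3 has a state $x_i$. Its active action leads to $[1]'$. Its passive row is a coin between $[1]'$ and $[-1]'$. This coin is labelled by the $i$-th variable, and we write $\xi_i$ for its tilt.
- For each constraint (C2), layer 2 has two new states $e_+$ and $e_-$. Their active actions lead to $[1]$ and $[-1]$, respectively. Their passive rows are coins between $[1]$ and $[-1]$, with tilts $\eta_+$ and $\eta_-$.
- For the same constraint, layer 3 has a new state $e$. Its active action leads to $e_+$. Its passive row is a coin between $e_+$ and $e_-$, with tilt $\eta$. The coins of $e,e_+,e_-$ are labelled by the variables $\xi_i,\xi_j,\xi_k$ of the constraint.
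- For each state of layer 2, layer 3 has a relay to it.

The signals in layer 3 are as follows.

| State | Low window | High window |
|---|---|---|
| relay to $[c]'$ | $c$ | $c$ |
| $x_i$ | $\xi_i$ | $\xi_i$ |
| relay to $e_\pm$ | $\pm1$ | $\eta_\pm$ |
| $e$ | $\eta$ | $\frac{1+\eta}2\eta_++\frac{1-\eta}2\eta_-$ |

For a constraint (C2), we will require $\eta=\xi_i$ on the low window. On the high window we will require $\eta_+=\xi_j$, $\eta_-=\xi_k$ and $\sigma_e=\xi_l$. Together, these equalities say that the three coins agree with their labels and that (C2) holds.

A constraint (C1) is also an equality between two signals. It thus remains to enforce relations of the forms (C3) and (C4) between layer-3 signals on a given window.

### A.3 Comparators

Since $\beta>1/2$, there is $L\ge2$ with $\beta+\dots+\beta^L>1$. For the average reward, $L=2$ works. Put $h=h_L$ and $\kappa=\beta^{L+2}$, so that $\beta h>1$. Let $\theta\in\{-5,5\}$ be the center of the chosen window. We write rewards as pairs $(r^0,r^1)$.

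For states $y,z$ of layer 3, a *fork* $F(y,z)$ is a state of layer $3+L$ with rewards $(0,\theta)$ and the following transitions:

- its active action leads to $y$ through a corridor of $L-1$ relays with rewards $(-2,\theta)$;
- its passive action leads to $z$ through a corridor of $L-1$ relays with rewards $(0,\theta-2)$.

A *comparator* $Q(x,x';y,z)$ is a state of layer $4+L$ with rewards $(0,\theta)$. Its active action leads to a fork $F(x,x')$, and its passive action leads to a fork $F(y,z)$. Below, the letters $x,x',y,z$ also denote the signals of these states.

**Lemma 10.** *Forks are regular. With signals evaluated on the chosen window:*

(i) *$Q(z,y;y,z)$ is regular iff $y\le z$. If $y>z$, its advantage changes sign three times.*

(ii) *If $x\ge y$, then $Q(x,x;y,z)$ is regular iff $x>y$ or $y\le z$.*

*Proof.* Put $\tau=\lambda-\theta$, and omit the term $\beta^LE_3$ that is common to all forks. The values of the active and passive actions in $F(y,z)$ are

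$$-\tau+(h-1)\max(-\tau,-2)+\kappa y\qquad\text{and}\qquad(h-1)\max(-\tau-2,0)+\kappa z .$$

Signals are bounded by $1$ for all $\lambda$. So the advantage of the fork is positive for $\tau<-2$ and negative for $\tau>2$. For $|\tau|\le2$, the signals are constant and the two values are $\kappa y-h\tau$ and $\kappa z$. Hence the fork is regular.

Let $\alpha$ be the advantage of $Q(x,x';y,z)$, as a function of $\tau$. For $\tau<-2$, both forks are active and $\alpha=-\tau+\beta\kappa(x-y)>0$. For $\tau>2$, both are passive and $\alpha=-\tau+\beta\kappa(x'-z)<0$. On the window,

$$\alpha(\tau)=-\tau+\beta\max(\kappa x-h\tau,\ \kappa x')-\beta\max(\kappa y-h\tau,\ \kappa z).$$

The two maxima have their kinks at $\tau_0=\kappa(x-x')/h$ and $\tau_1=\kappa(y-z)/h$, both in $(-2,2)$.

If $\tau_0\ge\tau_1$, all slopes on the window are at most $-1$, and the comparator is regular. If $\tau_0<\tau_1$, the successive slopes are $-1$, then $\beta h-1>0$, then $-1$. The local minimum and maximum are

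$$\alpha(\tau_0)=-\tau_0+\beta\kappa(x-y),\qquad\alpha(\tau_1)=-\tau_1+\beta\kappa(x'-z).$$

In case (i), $\tau_0=-\tau_1$, so $\tau_0<\tau_1$ iff $y>z$. Then $\alpha(\tau_1)=-\alpha(\tau_0)=(\beta h-1)\tau_1>0$, which gives three sign changes.

In case (ii), $\tau_0=0$, so again $\tau_0<\tau_1$ iff $y>z$. The local minimum is then $\beta\kappa(x-y)$. If $x>y$, it is positive and $\alpha$ has a single zero. If $x=y$, then $\alpha$ vanishes at $0$ and again after $\tau_1$. ∎

For each required inequality $y\le z$, add the comparator of (i). An equality is two inequalities. For each constraint (C4), on signals $(x,y,z)$, add a comparator enforcing $y\le x$ and the comparator of (ii). These two are both regular iff (C4) holds. Finally, add a comparator for the trivial inequality $y\le y$ for each state $y$ of layer 3.

### A.4 Connecting the comparators

Join the comparators to the top by a complete binary tree, repeating comparators among its leaves if necessary. In each internal node, the two actions lead deterministically to the two children. Every state is now reachable from the top through deterministic rows, so every kernel is communicating.

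For $\ell\ge1$, let $A_\ell$ be the sum, over the layers $k<\ell$, of the largest absolute reward in layer $k$. Give the internal nodes of layer $\ell$ the rewards $(0,5A_\ell)$. We check that they are regular.

By induction, $|U_s-h_k(-\lambda)^+|\le A_{k+1}$ for $s$ in layer $k$. It follows that $\alpha^*_s\le2A_\ell-\lambda$ in all layers below $\ell$. So for $\lambda>2A_\ell$, all these states are passive and their values $U_s$ are constant. An internal node of layer $\ell$, with children $u$ and $v$, has advantage

$$5A_\ell-\lambda+\beta(U_u-U_v).$$

Its zeros lie in $[3A_\ell,7A_\ell]$, where its slope is $-1$. Hence it is regular.

All states other than the comparators are thus regular for every kernel. The comparators are all regular iff the coins agree with their labels and the tilts solve the system. For fixed $\beta$, the number of states is linear in the size of the system. The tree has logarithmic depth, and $A_{\ell+1}=6A_\ell$ along it. So for rational constants, the rewards are rational and of polynomial size. ∎

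## Appendix B. End of the proof of Theorem 7: contractibility of $W$

For $0\le k\le S$, let

$$W_k=\{(P,d)\in W:\ P^0_s=P^1_s\text{ for all }s>k\}.$$

Then $W_S=W$. If $P^0_s=P^1_s$, then $w^\pi_s=1$ for all $\pi$, and the conditions $\Gamma_{s,j}>0$ hold automatically. Thus $W_0$ consists of all pairs $(P,d)$ with $P^0=P^1$ admissible and $d$ positive. Enlarging the support of a unichain matrix keeps it unichain, so $W_0$ is convex. It is also nonempty.

Let $k\ge1$, and let $\mathcal K\subseteq W_k$ be compact. We deform $\mathcal K$ into $W_{k-1}$, within $W_k$, in two steps. Only the conditions with $s\le k$ need to be checked.

*Step 1: shrinking the upper gaps.* Replace $d_i$ by $c_id_i$, where $c_i=1$ for $i<k$ and $c_i=\delta^{i-k+1}$ for $i\ge k$. Let $\delta$ decrease from $1$ to a value $\delta_0>0$ chosen below.

For $j<s\le k$, the sum $\Gamma_{s,j}$ does not change. For $j>s$, summation by parts expresses its new value through the old ones as

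$$c_{j-1}\Gamma_{s,j}+\sum_{s<u<j}(c_{u-1}-c_u)\,\Gamma_{s,u}.$$

This is positive because $(c_i)$ is positive and nonincreasing.

*Step 2: merging the two rows of state $k$.* Move $P^0_k$ linearly to $P^1_k$. The kernel remains admissible, because the support of each policy contains the support of some policy of the initial kernel.

For $i<k$, the policy $\pi_i$ is active in $k$, so its bias does not change. Hence $w^{\pi_i}_s$ is constant for $s\ne k$, while $w^{\pi_i}_k$ moves linearly to $1$. In particular, $w^{\pi_{k-1}}_k$ stays positive: it is positive at the start by Lemma 5(i), since $w^{\pi_k}_k>0$ on $W$. By Lemma 5(i) again, $w^{\pi_k}_k$ stays positive.

There are four cases, in which $d$ denotes the gaps before Step 1.

- If $s<k$ and $j\le k$, then $\Gamma_{s,j}$ does not change.
- If $s=k$ and $j<k$, then $\Gamma_{k,j}$ moves linearly between two positive values.
- If $s<k<j$, then $\Gamma_{s,j}=\Gamma_{s,k}+O(\delta_0)$.
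- If $s=k<j$, then $\Gamma_{k,j}=\delta_0\,d_k\,w^{\pi_k}_k+O(\delta_0^2)$.

The path of kernels does not depend on $\delta_0$. By compactness of $\mathcal K\times[0,1]$, the error terms are uniform, and $\Gamma_{s,k}$ and $d_kw^{\pi_k}_k$ are bounded below by positive constants. For small $\delta_0$, the deformation therefore stays in $W_k$. It ends in $W_{k-1}$.

Applying this for $k=S,\dots,1$ deforms any continuous map from a sphere to $W$ into the convex set $W_0$. So $W$ is path connected and all its homotopy groups vanish. Being semialgebraic, $W$ has the homotopy type of a CW complex. By Whitehead's theorem, it is contractible. ∎
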